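# Tracy–Widom Deviation Inequalities for Extreme Singular Values at Every Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $(n\times r)$ matrix, $r<n$, with independent standardized entries of bounded fourth moment. We prove that its least singular value falls below $\sqrt n-\sqrt r-t$ with at most the probability suggested by the Tracy–Widom law, up to constants that do not depend on $n$, $r$ or $t$. No symmetry or exponential moment is required, and the matrix may be almost square. When the fourth moments are at most $3$, as for Rademacher entries, we reach the optimal constant $2/3$ for moderate deviations. The same results hold for the largest singular value of sub-Gaussian matrices. This establishes the "ideal deviations" proposed by Dallaporta and De Castro for sparse recovery. The proof adds one row at a time and allows dependence within rows.

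## 1. Introduction

### 1.1. Ideal deviations

Let $\mathbf X$ be an $(n\times r)$ random matrix, $r\le n$, with singular values $\sigma_1\ge\dots\ge\sigma_r$. Set
$$\sigma_+=\sigma_1,\qquad\sigma_-=\sigma_r,\qquad b_\pm=\sqrt n\pm\sqrt r,\qquad \omega_\pm=\frac1{\sqrt r}\pm\frac1{\sqrt n},\qquad\bar\rho=\frac rn .$$
Suppose the entries are Gaussian or Rademacher and $\bar\rho$ has a limit in $(0,1)$. Then each of the variables
$$Y_\pm=\pm\frac{\sigma_\pm^2-b_\pm^2}{b_\pm\,\omega_\pm^{1/3}}$$
converges to the Tracy–Widom law [12], whose right tail is $\exp(-(\frac23+o(1))y^{3/2})$.

Sparse recovery calls for inequalities in fixed dimensions. Dallaporta and De Castro [9] convert any such inequality into bounds on the Restricted Isometry Constants (RICs), and hence into recovery guarantees. In [9, Section 2.3.1] they suggest that every sub-Gaussian model should have the rate functions
$$\mathbb W^\pm_{\rm TW}(\bar\rho,t)=\frac{\bar\rho^{1/4}t^{3/2}\mathbf 1_{t\le\sqrt{\bar\rho}}+t^2\mathbf 1_{\sqrt{\bar\rho}<t\le1}+t\,\mathbf 1_{t>1}}{C(1\pm\sqrt{\bar\rho})^2}.\tag{1.1}$$
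We prove this, and we show that four moments are enough at the lower edge.

### 1.2. Main result: Tracy–Widom tails in every dimension

Throughout, the rows $x_1,\dots,x_n\in\mathbb R^r$ of $\mathbf X$ are independent and satisfy $\mathbb E\,x_kx_k^\top=\mathrm{Id}$. Their laws may differ. Given $K,K'\ge1$, we use the following conditions on every row $x$, for all symmetric matrices $B$, all orthogonal projections $\Pi$ of rank $m\ge1$, and all $t>0$:
$$\operatorname{Var}(x^\top Bx)\le K\|B\|_F^2,\tag{V}$$
$$\mathbb P\{|\Pi x|^2\le m/2\}\le K'/m^2,\tag{S}$$
$$\mathbb P\{|x^\top Bx-\operatorname{tr}B|\ge t\}\le2\exp\Big(-\frac1{K'}\min\Big\{\frac{t^2}{\|B\|_F^2},\frac t{\|B\|}\Big\}\Big).\tag{HW}$$
Independent centered entries with variance one and fourth moments at most $\kappa$ satisfy (V) with $K=\max(2,\kappa-1)$, and also (S). If they are sub-Gaussian, they satisfy (HW). See Appendix B. The letters $c,C$ denote positive constants depending only on $K$ and $K'$.

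**Theorem 1.** *Assume (V), (S) and $r<n$. For all $t\ge0$,*
$$\mathbb P\{\sigma_r\le\sqrt n-\sqrt r-t\}\le C\exp\Big(-c\max\Big\{\frac{t^{3/2}}{\sqrt{\omega_-}},\,t^2\Big\}\Big).$$
*For $0\le t\le b_-\sqrt{\bar\rho}$, one also has $\mathbb P\{\sigma_r\ge\sqrt n-\sqrt r+t\}\le C\exp(-c\,t^{3/2}/\sqrt{\omega_-})$.*

For instance, if $n/2\le r<n$ and $0\le\varepsilon\le1$, then
$$\mathbb P\Big\{\Big|\frac{\sigma_r}{\sqrt n-\sqrt r}-1\Big|\ge\varepsilon\Big\}\le C\exp\big(-c\,(n-r)\,\varepsilon^{3/2}\big).$$

**Theorem 2.** *Assume (V) and (HW). For all $t\ge0$,*
$$\mathbb P\{|\sigma_1-\sqrt n-\sqrt r|\ge t\}\le C\exp\Big(-c\max\Big\{\frac{t^{3/2}}{\sqrt{\omega_+}},\,t^2\Big\}\Big).$$

Put $N_\pm=b_\pm r/\sqrt n$. Thus $N_+\asymp r$ and $N_-\asymp\min(r,n-r)$.

**Theorem 3.** *Make the assumptions of Theorem 1 for the sign $-$, and those of Theorem 2 for the sign $+$. For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$, depending only on $\eta,K,K'$, such that*
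$$\mathbb P\{Y_\pm\ge y\}\le C_\eta\exp\Big(-(1-\eta)\frac4{3K}\,y^{3/2}\Big)\qquad\text{for }0\le y\le c_\eta N_\pm^{2/3}.$$

For independent entries with $\kappa\le3$ we have $K=2$, and the constant is $2/3$. The Tracy–Widom limit shows that it cannot be improved. It also shows that the scale $\omega_\pm^{1/3}$ and the exponent $3/2$ for outward deviations are optimal.

We make no claim of optimality for the constant when $\kappa>3$. Nor do we claim it for inward deviations, where the limit law has exponent $3$.

### 1.3. Byproduct results: rate functions and variance bounds

**Corollary 4.** *Under the assumptions of Theorem 3, for a suitable constant in (1.1) and all $t>0$,*
$$\mathbb P\big\{\pm\big(\sigma_\pm^2/n-(1\pm\sqrt{\bar\rho})^2\big)\ge t\big\}\le C\exp\big(-n\mathbb W^\pm_{\rm TW}(\bar\rho,t)\big).$$

The RIC bounds stated conditionally in [9, Section 2.3.1] therefore hold for sub-Gaussian matrices. We do not compute the constant in (1.1), so we do not obtain a new numerical recovery curve.

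**Corollary 5.** *Under the same assumptions, $\mathbb E(\sigma_\pm-b_\pm)^2\le C\omega_\pm^{2/3}$.*

### 1.4. Previous works on extreme singular values

The limit of the least singular value was found by Bai and Yin [3]. For Gaussian matrices, Davidson and Szarek [10] give the tail $\exp(-t^2/2)$, and Ledoux and Rider [13] reach the Tracy–Widom scale.

The closest result for non-Gaussian matrices is due to Feldheim and Sodin [12]. It requires symmetric sub-Gaussian entries, and it loses the Tracy–Widom scale at the lower edge as $\bar\rho\to1$. For Rademacher entries, the constant extracted from their proof in [9] is about $1/3242$ at the upper edge, against $2/3$ in the range of Theorem 3. Rudelson and Vershynin [16] treat all aspect ratios, but they locate $\sigma_r$ only up to a constant factor.

Brailovskaya and van Handel [6] obtain the Tracy–Widom scale for the norm by comparing moments. Webb and Lynch-Davies [19] treat sub-Gaussian rows with corrections of order one. Oliveira [14] proves a lower tail bound under a fourth moment condition, with an error of order $\sqrt r$.

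Local laws give rigidity and universality when $\bar\rho$ stays away from $1$ [15], and universality at the lower edge persists for some heavier tails [4]. For Wigner matrices, comparison methods give sharp tails down to polynomially small probabilities [11]. Variance bounds like Corollary 5 were proved in [8] for entries with exponential tails matching four Gaussian moments.

Our barriers are those of Batson, Spielman and Srivastava [5]. They were applied to random rows by Srivastava and Vershynin [18], and Chafaï and Tikhomirov [7] used them to recover the first-order limits. Following the characteristics of the limiting equation is also a standard device for Dyson Brownian motion, see [2]. The new step here is to run a family of barriers that control one another.

### 1.5. Outline

Section 2 defines the barriers and states the estimates behind the theorems. Appendix A contains the proofs. Appendix B checks the assumptions for independent entries.

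## 2. From barriers to deviation inequalities

### 2.1. Barriers

Fix a sign, make the corresponding assumptions of Theorem 3, and drop the subscript $\pm$. Let $A_k=\sum_{l\le k}x_lx_l^\top$. Take $0<\beta\le2$ at the upper edge and $0<\beta<1$ at the lower edge, and set $a=1\pm\beta$.

The *barrier* $z_k=z_k(\beta)$ is the unique number above the spectrum of $\pm A_k$ such that
$$\operatorname{tr}G=\beta/a,\qquad\text{where }G=(z_k\mp A_k)^{-1}.$$
In particular $\pm\sigma^2=z_n-1/\|G\|$ at time $n$. With $\tau=r/\beta^2$, the predicted position of the barrier is
$$\bar z_k=a\Big(\frac r\beta\pm k\Big)=\pm(\sqrt k\pm\sqrt r)^2+\beta(\sqrt\tau-\sqrt k)^2.\tag{2.1}$$
Its error is $D_k=(z_k-\bar z_k)/a$, and $D_0=0$. At time $k$ we write
$$P=aG,\qquad w=\|P\|,\qquad\theta=\|P\|_F,\qquad v=w/\theta\le1.$$
Then $\operatorname{tr}P=\beta$ and $\theta^2\le\beta w$.

Consider two barriers at the same time, with parameters $\beta<\beta'$. The resolvent identity and (2.1) give
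$$\frac{z-z'}{\beta'-\beta}=\frac1{\operatorname{tr}(PP')},\qquad\frac{\bar z-\bar z'}{\beta'-\beta}=\sqrt{\tau\tau'}-k.\tag{2.2}$$
Moreover $G\preceq G'$, and
$$\|G\|\le\frac1{z-z'},\qquad\|G'\|\le\|G\|+\frac{\beta'-\beta}{aa'},\qquad v\le v'.\tag{2.3}$$
The second inequality bounds $\|G'-G\|$ by its trace. The third holds because each eigenvalue of $G/\|G\|$ is non-decreasing in $z$.

### 2.2. Adding one row

Let $\xi=D_{k+1}-D_k$, and let $\mathbb E_k$ denote expectation given $x_1,\dots,x_k$.

**Lemma 6.** *Let $0\le\lambda\le c$.*

1. *We have $\log\mathbb E_ke^{\lambda\xi}\le C(\lambda w+\lambda^2v^2)$.*
2. *If $v\le1/2$ and $\lambda w/\theta^2\le B$, then $\log\mathbb E_ke^{-\lambda\xi}\le C_B(\lambda w+\lambda^2v^2)$.*
3. *If $\lambda\le\gamma\le c$ and $w\le\gamma^3\lambda$, then $\log\mathbb E_ke^{\lambda\xi}\le(K/2+C\gamma)\lambda^2$.*

For almost square matrices we need a better estimate while $A_k$ has a large kernel.

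**Lemma 7.** *At the lower edge, let $m=r-k\ge1$, $M=z_k/a$ and $\mu=(M-m+1)/M$. If $\mu\le1/2$ and $|\lambda|\le1$, then $\log\mathbb E_ke^{\lambda\xi}\le C|\lambda|\mu^{3/2}$.*

### 2.3. Using many barriers

**Proposition 8.** *For every sufficiently small $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for $0<y\le c_\delta N^{2/3}$,*
$$\mathbb P\{-Cy\le Y\le(1+C\delta)y\}\ge1-C_\delta\exp\Big(-(1-C\delta)\frac4{3K}y^{3/2}\Big).$$

Here is the idea. Among the barriers in use, the one nearest the spectrum is called the leader. It separates the other barriers from the spectrum, so they fluctuate very little. In return, by (2.3), its neighbour keeps its drift small.

An escaping eigenvalue must therefore push successive leaders onto their neighbours. Each leader behaves at worst like a random walk with variance $K$ per step, and adding up the costs gives $\frac4{3K}y^{3/2}$.

## Appendix A. Proofs of the main results

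### A.1. Proof of Lemma 6

We condition on $x_1,\dots,x_k$. Write $x=x_{k+1}$ and $\Delta=|z_{k+1}-z_k|/a$, so that $\xi=\pm(\Delta-1)$. The variables
$$q_1=a\mp x^\top Px,\qquad q_2=x^\top P^2x/\theta^2$$
have mean one. By (V), their variances are at most $K\theta^2$ and $Kv^2$.

**Lower edge.** Set $R=q_2/q_1$. Then $0\le R\le w/\theta^2$. Also $w/\theta^2\ge1$, that is, $\theta\le v$.

On $\{q_1\ge1/2\}$ we have $|R-1|\le2|q_2-q_1|$. The complement has probability at most $4K\theta^2$, and there $|R-1|\le w/\theta^2$. Hence $\mathbb E(R-1)^2\le Cv^2$. The identity
$$R-1=(q_2-q_1)-(R-1)(q_1-1)$$
then gives $|\mathbb ER-1|\le Cv\theta=Cw$.

By the Sherman–Morrison formula,
$$\tilde P:=a(z_k+A_{k+1})^{-1}=P-Pxx^\top P/q_1.$$
The equation defining $z_{k+1}$ becomes
$$\Delta\operatorname{tr}\big[\tilde P^2(1-\Delta\tilde P)^{-1}\big]=\operatorname{tr}(P-\tilde P)=\theta^2R.$$
Since $0\preceq\tilde P\preceq P$, we have $\theta^2(1-2wR)\le\operatorname{tr}\tilde P^2\le\theta^2$. It follows that
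$$\Delta\ge\underline\Delta:=\frac R{1+wR},\qquad\Delta(1-2wR)\le R.$$
Note that $wR\le v^2$. So if $v\le1/2$, then $\Delta\le R+4wR^2\le2w/\theta^2$.

Let $Z=\underline\Delta$, or let $Z=\Delta$ when $v\le1/2$. In both cases $|Z-R|\le4wR^2\le4v^2R$. Therefore
$$|\mathbb EZ-1|\le Cw,\qquad\mathbb E(Z-1)^2\le Cv^2.$$
Now $\lambda\xi\le\lambda(1-\underline\Delta)\le1$, and in part 2 we have $-\lambda\xi\le2B$. Parts 1 and 2 follow from the inequality $e^t\le1+t+e^{t_0}t^2/2$, valid for $t\le t_0$ and $t_0\ge0$.

For part 3, take $Z=\underline\Delta\,\mathbf 1_{q_1\ge1-\gamma}\le\Delta$. Chebyshev's inequality gives
$$\mathbb EZ\ge1-Cw-\frac w{\theta^2}\cdot\frac{K\theta^2}{\gamma^2}\ge1-C\gamma\lambda.$$
Also $\mathbb EZ^2\le(1+K)/(1-\gamma)^2$, so $\mathbb E(1-Z)^2\le K+C\gamma$. Apply the same inequality with $t=\lambda(1-Z)$ and $t_0=\lambda$.

**Upper edge.** For $t\ge0$ let $P_t=P(1+tP)^{-1}$. By the Sherman–Morrison formula, $\Delta\le t$ whenever $x^\top P_tx<a$ and
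$$\frac{x^\top P_t^2x}{\operatorname{tr}(PP_t)}\le t\,(a-x^\top P_tx).\tag{A.1}$$
At $t=\Delta$, (A.1) is an equality. In particular,
$$\mathbb P\{\Delta>t\}\le\mathbb P\{x^\top P_tx>\beta+\tfrac12\}+\mathbb P\Big\{\frac{x^\top P_t^2x}{\operatorname{tr}(PP_t)}>\frac t2\Big\}.$$
Here $\operatorname{tr}P_t\le\beta$, $\|P_t\|\le1/t$ and $\|P_t\|_F^2\le2/t$. The second quadratic form is nonnegative and has trace at most one. So (HW) gives $\mathbb P\{\Delta>t\}\le Ce^{-ct}$.

We have $P/(1+w\Delta)\preceq P_\Delta\preceq P$ and $P-P_\Delta\preceq\Delta P^2$. The equality in (A.1) therefore yields
$$\Delta-1=(q_2-1)-\Delta(q_1-1)+E,\qquad|E|\le(2w\Delta+\theta^2\Delta^2)q_2.$$
By (HW), $\|q_1-1\|_{L^8}\le C\theta$, $\|q_2-1\|_{L^8}\le Cv$ and $\|E\|_{L^4}\le Cw$. As $w\le\theta\le2v$, we obtain in turn
$$\|\xi\|_{L^4}\le Cv,\qquad\|\xi\|_{L^2}\le\sqrt K+C\sqrt w,\qquad|\mathbb E\xi|\le|\mathbb E\,\xi(q_1-1)|+Cw\le Cw.$$
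All three parts follow from $e^t\le1+t+t^2e^{|t|}/2$, the exponential tail of $\xi$, and the Cauchy–Schwarz inequality. ∎

### A.2. Proof of Lemma 7

Write $z=z_k>0$, $z'=z_{k+1}$, and
$$H=z(z+A_k)^{-1},\qquad\tilde H=z(z+A_{k+1})^{-1}.$$
Then $z+\operatorname{tr}H=M$, and $H$ has the eigenvalue $1$ at least $m$ times. So $m<M\le2(m-1)$ and $\theta^2\le w=1/M\le\mu$. In particular $m\ge2$, so $A_{k+1}$ is singular and $z'>0$.

Define
$$U=1-\operatorname{tr}(H-\tilde H)=\frac{U_0}{q_1}\in[0,1],\qquad U_0=\frac{z+x^\top(H-H^2)x}M.$$
Let $\Gamma_0=z+\operatorname{tr}(H-H^2)$, which is at most $\mu M$. Then $\mathbb EU_0=\Gamma_0/M$, and $\mathbb EU_0^2\le C\mu^2$ by (V).

Applying (S) to an $m$-dimensional subspace of $\ker A_k$ gives $\mathbb P\{q_1<1/4\}\le C\mu^2$. Hence
$$\mathbb EU^2\le C\mu^2,\qquad|\mathbb EU-\Gamma_0/M|=|\mathbb E\,U(1-q_1)|\le C\mu^{3/2}.\tag{A.2}$$

Let $\nu_l$ be the eigenvalues of $A_{k+1}$. Subtract the identity $z'+\sum_lz'/(z'+\nu_l)=M-\Delta$ from $z+\operatorname{tr}\tilde H=M-1+U$. This gives
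$$\Delta-1=\frac{\Delta\Gamma}M-U,\qquad\Gamma=z+\sum_l\frac{z\nu_l}{(z+\nu_l)(z'+\nu_l)}.$$
At least $m-1$ of the $\nu_l$ vanish, so $\Gamma\le z+\operatorname{tr}\tilde H-(m-1)\le\mu M$. Thus $0\le\Delta\le2$ and $|\Delta-1|\le2\mu+U$.

Put $\tilde\Gamma=z+\operatorname{tr}(\tilde H-\tilde H^2)$. Since $(z'/z)\Gamma\le\tilde\Gamma\le\Gamma$, we have $|\Gamma-\tilde\Gamma|\le2\mu$. The eigenvalues of $H$ and $\tilde H$ interlace:
$$1=h_1\ge\tilde h_1\ge h_2\ge\dots\ge\tilde h_r\ge h_{r+1}:=0,\qquad\sum_l(\tilde h_l-h_{l+1})=U.$$
The function $t-t^2$ is $1$-Lipschitz on $[0,1]$ and vanishes at both ends, so $|\tilde\Gamma-\Gamma_0|\le U$. Altogether,
$$\big|\Delta-1-(\Gamma_0/M-U)\big|\le2\mu(2\mu+U).$$
With (A.2) we get $|\mathbb E\xi|\le C\mu^{3/2}$ and $\mathbb E\xi^2\le C\mu^2$. Since $|\xi|\le1$, the lemma follows. ∎

### A.3. Proof of Proposition 8

Let $L=n$ at the upper edge and $L=n-r$ at the lower edge. Set
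$$\alpha=\frac b{\sqrt n},\qquad J=\frac{2bn}{\sqrt r},\qquad s=2y^{3/2},\qquad h=(sJ^2)^{1/3}.$$
Then $\alpha\asymp L/n$, $J\ge L$, and
$$\frac{\alpha h^2}{2J}=y\,b\,\omega^{1/3}.\tag{A.3}$$
Since $NJ^2\le32L^3$, we can choose $c_\delta$ so that $h\le\delta^9L$. By enlarging $C_\delta$, we may assume that $s$ is large in terms of $\delta$. Then so are $h$ and $J$. The constants in $c$, $C$, $O(\cdot)$ and $\asymp$ do not depend on $\delta$.

**Step 1: the family of barriers.** Let $\varepsilon=\delta^5$ and $T=n+3h$. For $i\ge0$ define
$$h_i=(1+\varepsilon)^ih,\qquad\tau_i=T-h_i,\qquad f_i=h_i\Big(\delta+\frac{h_i}L\Big),\qquad k_i=\lceil\tau_i-f_i\rceil.$$
Let $I$ be the largest index with $k_I>n-L$. Then $L/2\le h_I\le2L/3$. For $i\le I$ we have $f_i\le h_i$ and $1\le k_i-k_{i+1}\le C\varepsilon h_i$.

For $0\le i\le I$, barrier $i$ has parameter $\beta_i=\sqrt{r/\tau_i}$, and we attach the index $i$ to its quantities. As $n-2L/3\le\tau_i\le n+L$, these parameters are admissible, and
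$$a_i\asymp\alpha,\qquad\beta_i-\beta_{i-1}\asymp\alpha\varepsilon h_i/J.$$
For $k<k_i$ we have $\tau_i-k\ge\delta h_i$, and hence $\tau_i-k\ge\delta(T-k)/2$. For such $k$, (2.2) gives
$$g^i_k:=\frac{\bar z_k^{i-1}-\bar z_k^i}{a_i}\asymp\frac{\varepsilon h_i(\tau_i-k)}J.\tag{A.4}$$

Call $i$ *early* if $h_i>\delta^{-4}h$. At $\tau=n$ we have $a=\alpha$ and $-d\beta/d\tau=\alpha/J$. So when $i$ is not early, (A.4) sharpens to
$$g_k^i=(1+O(\delta))\,\frac{\varepsilon h_{i-1}(\tau_i-k)}J.\tag{A.5}$$

Set $t_i=\delta^8h_i^2/J$, so that $t_i\le C\delta^2g_k^i$. A barrier $i\ge1$ is *accurate* at time $k$ if $|D_k^i|\le t_i$. Barrier $0$ is accurate if $D^0_k\le t_0$.

**Step 2: the leader.** The leader at time $0$ is $\iota_0=I$. If $\iota_k=i$, we set $\iota_{k+1}=i-1$ in two cases:

- a *scheduled* change, when $k+1=k_i$;
- a *forced* change, when $k+1<k_i$ and $z_{k+1}^{i-1}-z_{k+1}^i<\delta a_ig_{k+1}^i$.

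Otherwise $\iota_{k+1}=i$. By induction $k<k_{\iota_k}$. The barriers $i<\iota_k$ are the *followers*.

Let $u$ be the largest index with $h_u\le2h$. Let $\zeta$ be the first time $k\le n$ at which one of the following occurs, with $\zeta=\infty$ if there is none:

- (a) some barrier $i<\iota_{k-1}$ is not accurate;
- (b) an early leader undergoes a forced change;
- (c) $\iota_k=u$.

If leader $i$ is forced out at a time $q$ at which barrier $i-1$ is accurate, then
$$D_q^i\ge(1-C\delta)g_q^i.\tag{A.6}$$

Now let $k<\zeta$, $k\le n$, and write $\iota=\iota_k$. All followers are accurate, and $z^{\iota-1}-z^\iota\ge\delta a_\iota g^\iota$. This inequality holds by definition if no change took place at time $k$. If one did, or if $k=0$, it holds because both barriers are accurate.

By (2.2) and (A.4), $\operatorname{tr}(P_{i-1}P_i)\ge c/(\tau_i-k)$ for $1\le i<\iota$. Together with (2.3) and $P_{i-1}\preceq CP_i$, this gives
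$$w_i\le\frac{C_\delta J}{h_\iota(T-k)}\quad(0\le i<\iota),\qquad\theta_i^2\ge\frac c{\tau_i-k}\quad(1\le i<\iota).\tag{A.7}$$
For the leader we deduce
$$w_\iota\le C\varepsilon h_\iota/J,\qquad D_k^\iota\ge-Cg_k^\iota.\tag{A.8}$$
The first bound follows from (2.3) and (A.7), because $T-k\ge h_\iota$ and $h_\iota^3/J^2\ge s$ is large. The second follows from (2.2) and $\operatorname{tr}(P_{\iota-1}P_\iota)\ge c\,\theta_{\iota-1}^2$.

We also have
$$T-k\le4\delta^{-4}h_\iota\qquad\text{if }k\ge n-L.\tag{A.9}$$
This is clear when $\iota=I$. Otherwise let $i$ be the smallest early index above $\iota$. It left on schedule, so $T-k\le T-k_i\le2h_i$, which gives (A.9).

Finally, consider the times $k<n-L$. They exist only at the lower edge, and before $\zeta$ their leader is $I$. With $m=r-k$, the top eigenvalue of $P_i$ has multiplicity at least $m$. Hence $w_i\le1/m$ and $v_i^2\le1/m$. Moreover, as long as $D_k^i\le J$,
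$$M-m=ra_i/\beta_i+D_k^i\le CJ.$$
Use Lemma 6 for $m\le J^3$ and Lemma 7 for $m>J^3$. The resulting bounds on $\log\mathbb E_ke^{\lambda\xi}$ over these times add up to at most
$$C|\lambda|\Big(\sum_{m\le J^3}\frac1m+\sum_{m>J^3}\Big(\frac Jm\Big)^{3/2}\Big)\le C|\lambda|J^{1/3}.\tag{A.10}$$
For $\lambda<0$ this requires the hypotheses of Lemma 6(2), and $C$ becomes $C_B$.

**Step 3: event (a).** Take $\lambda=\delta^{-8}h/J\le\delta$. By (A.7), a follower $i\ge1$ satisfies $v_i^2\le C_\delta/s\le1/4$ and $\lambda w_i/\theta_i^2\le C_\delta$ before $\zeta$. So parts 1 and 2 of Lemma 6 both apply to it. For barrier $0$ we need only part 1, together with $v_0\le v_1$.

For $k\ge n-L$, (A.7) and (A.9) give
$$w_i\le\frac{C_\delta J}{(T-k)^2},\qquad v_i^2\le\frac{C_\delta J^2}{(T-k)^3}.$$
We sum over $k$, using $T-k\ge3h$, and add (A.10). The total is at most
$$C_\delta\big(\lambda J/h+\lambda^2J^2/h^2+\lambda J^{1/3}\big)\le C_\delta s^{1/3}.$$
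Stop $D^i$ at $\zeta\wedge n$ or when $i$ becomes the leader, whichever comes first. We have $\lambda t_i=s(1+\varepsilon)^{2i}$. Optional stopping and Markov's inequality show that (a) occurs at $\zeta$ with probability at most
$$2\sum_{i\ge0}\exp\big(C_\delta s^{1/3}-s(1+\varepsilon)^{2i}\big)\le C_\delta e^{-2s/3}.$$

**Step 4: event (b) without (a).** Before $\zeta$, an early barrier $i$ takes the lead at the fixed time $k_{i+1}$, or at time $0$ if $i=I$. It is accurate at that time. By (A.6), to be forced out its error must then rise by more than $d_i=c\delta\varepsilon h_i^2/J$.

Stop when it first does so, when its lead ends, or at $\zeta\wedge n$. Until then $D^i\le J$. The lead contains at most $C\varepsilon h_i$ times $k\ge n-L$.

Put $s_i=h_i^3/J^2$ and $\lambda=\varepsilon h_i/J$. By Lemma 6(1), (A.8) and (A.10), the probability of such a rise is at most
$$\exp\big(-c\delta\varepsilon^2s_i+C\varepsilon^3s_i+Cs_i^{1/3}\big)\le\exp(-\delta^{12}s_i).$$
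For early $i$, the numbers $\delta^{12}s_i$ exceed $s$ and grow geometrically. The total probability is at most $C_\delta e^{-s}$.

**Step 5: event (c) without (a) or (b).** Let $i_*$ be the leader installed by the last scheduled change, which happens at time $k_*=k_{i_*+1}$. This index is not early. Also $i_*>u$, because $k_{u+1}>n$. The leaders $i_*,\dots,u+1$ are all forced out.

Write
$$j_k=\tau_{\iota_k}-k,\qquad\xi_k=D_{k+1}^{\iota_k}-D_k^{\iota_k}.$$
Suppose that $i$ takes the lead at time $p$ and is forced out at time $q$. Put $\ell_i=\tau_i-q\ge\delta h_i$. Summation by parts gives
$$\sum_{k=p}^{q-1}j_k\xi_k=\ell_i(D_q^i-D_p^i)+\sum_{k=p+1}^q(D_k^i-D_p^i).$$
Barrier $i$ is accurate at time $p$. By (A.5) and (A.6),
$$D_q^i-D_p^i\ge(1-C\delta)\,\varepsilon h_{i-1}\ell_i/J.$$
By (A.8), $D_k^i-D_p^i\ge-C\delta j_k^2/J$ for $p<k<q$. Summing over the leaders, we obtain
$$J\sum_{k=k_*}^{\zeta-1}j_k\xi_k\ge(1-C\delta)S-C\delta Q,\qquad S=\sum_{i=u+1}^{i_*}\varepsilon h_{i-1}\ell_i^2,\quad Q=\sum_{k=k_*}^{\zeta-1}j_k^2.$$

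To compare $S$ with $Q$, we follow $j_k^3/3$. Each time step lowers it by at least $(1-\delta)j_k^2$. The replacement of leader $i$ raises it by at most $(1+\delta)\varepsilon h_{i-1}\ell_i^2$. Hence
$$(1+\delta)S\ge(1-\delta)Q+\tfrac13\big(j_\zeta^3-j_{k_*}^3\big).$$
Here $j_\zeta\ge h$ and $j_{k_*}\le3\delta h_{i_*}$. Also $S\ge\delta^2(h_{i_*}^3-h_u^3)/3$, so $j_{k_*}^3\le C\delta(S+h^3)$. Thus $S\ge(1-C\delta)(Q+h^3/3)$, and
$$J\sum_{k=k_*}^{\zeta-1}j_k\xi_k\ge(1-C\delta)\big(Q+h^3/3\big).\tag{A.11}$$

Set $\lambda_k=2\vartheta j_k/(KJ)$ with $\vartheta=1-C_1\delta$. Fix a possible value of $i_*$, so that $k_*$ is deterministic. For $k_*\le k<\zeta\wedge n$ we have $\delta h_{\iota_k}\le j_k\le4\delta^{-4}h$. Hence $\lambda_k\le\delta$, and $w_{\iota_k}\le\delta^3\lambda_k$ by (A.8). Lemma 6(3) with $\gamma=\delta$ shows that
$$Z=\sum_{k_*\le k<\zeta\wedge n}\big(\lambda_k\xi_k-(K/2+C\delta)\lambda_k^2\big)$$
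satisfies $\mathbb Ee^Z\le1$.

If $C_1$ is large enough, (A.11) implies
$$Z=\frac{2\vartheta}{KJ^2}\Big(J\sum_kj_k\xi_k-\vartheta\Big(1+\frac{2C\delta}K\Big)Q\Big)\ge(1-C\delta)\frac{2s}{3K}.$$
There are at most $C_\delta$ possible values of $i_*$. Combining Steps 3 to 5 and using $K\ge1$, we conclude that
$$\mathbb P\{\zeta\le n\}\le C_\delta\exp\Big(-(1-C\delta)\frac{2s}{3K}\Big).$$

**Step 6: locating the edge.** Suppose $\zeta=\infty$. Barriers $1,\dots,u$ are then accurate at time $n$, and $\tau_u-n=(1+O(\delta))h$. By (2.1),
$$\pm(\sigma^2-b^2)\le\beta_u(\sqrt{\tau_u}-\sqrt n)^2+a_ut_u=(1+O(\delta))\frac{\alpha h^2}{2J}.$$

For the opposite bound, choose $i$ with $h_i=(3/2+O(\delta))h$. By (2.2),
$$\frac1{\operatorname{tr}(P_1P_i)}=\Big(\frac74+O(\delta)\Big)h,\qquad\frac1{\operatorname{tr}(P_iP_u)}=\Big(\frac54+O(\delta)\Big)h.$$
The numbers $a_1,a_i,a_u$ all equal $(1+O(\delta))\alpha$, so $\operatorname{tr}(G_iG_u)\ge\frac43\operatorname{tr}(G_iG_1)$. On the other hand,
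$$G_u\preceq\big(1+(z^1_n-z^u_n)\|G_u\|\big)G_1.$$
Therefore $1/\|G_u\|\le3(z_n^1-z_n^u)\le C\alpha h^2/J$. Since $\bar z_n^u\ge\pm b^2$,
$$\pm\sigma^2=z_n^u-1/\|G_u\|\ge\pm b^2-C\alpha h^2/J.$$
By (A.3), these two bounds read $-Cy\le Y\le(1+C\delta)y$. As $s=2y^{3/2}$, the proposition is proved. ∎

### A.4. Proof of Theorems 1, 2 and 3

Theorem 3 follows from Proposition 8 by taking $\delta$ small and rescaling $y$.

Now fix $\delta$ and put $t_*=b\sqrt{\bar\rho}$. Then $t_*^{3/2}/\sqrt\omega=N$ and $t_*\omega\le4$. Moreover $|\sigma-b|\le|Y|\,\omega^{1/3}$. Apply Proposition 8 with $y$ a small multiple of $t/\omega^{1/3}$. For every fixed $B\ge1$ we get
$$\mathbb P\{|\sigma-b|\ge t\}\le C\exp\big(-c_B\,t^{3/2}/\sqrt\omega\big),\qquad0\le t\le Bt_*.\tag{A.12}$$
In this range $t^2\le2\sqrt B\,t^{3/2}/\sqrt\omega$. It remains to treat $t>Bt_*$ for one large constant $B$.

At the lower edge with $n\le4r$, we have $b\le2t_*$, so the outward event is empty. In all other cases $t_*\asymp\sqrt r\asymp1/\omega$, and a bound $Ce^{-ct^2}$ suffices.

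Use the single barrier $\beta=\sqrt{\bar\rho}$. It satisfies $\bar z_n=\pm b^2$, $w\le\beta$ and $v\le1$. Lemma 6(1) gives
$$\mathbb P\{D_n\ge C\sqrt{nr}+d\}\le\exp\big(-c\min\{d^2/n,d\}\big),\qquad d\ge0.$$
The event $\pm(\sigma-b)\ge t$ implies $D_n\ge(t\sqrt n+t^2)/4$. For $B$ large, its probability is therefore at most $e^{-ct^2}$.

For inward deviations at the upper edge, we use the standard inequality for independent nonnegative variables:
$$\mathbb P\Big\{\sum_k Z_k\le\sum_k\mathbb EZ_k-d\Big\}\le\exp\Big(-\frac{d^2}{2\sum_k\mathbb EZ_k^2}\Big).\tag{A.13}$$
If $t\ge2\sqrt r$ and $\sigma_1\le b_+-t$, then the first column of $\mathbf X$ has squared norm at most $n-t\sqrt n/2$. By (V) and (A.13), this has probability at most $e^{-ct^2}$. ∎

### A.5. Proof of Corollaries 4 and 5

At the upper edge, the event in Corollary 4 implies $\sigma_1-b_+\ge c\sqrt n\min(t,\sqrt t)$. At the lower edge it is empty for $t>1$, and otherwise it implies
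$$b_--\sigma_r\ge\frac{t\sqrt n}{2(1-\sqrt{\bar\rho})}.$$
Substituting into Theorems 1 and 2, with $\omega_\pm=(1\pm\sqrt{\bar\rho})/\sqrt r$, gives (1.1).

For Corollary 5 we integrate the tails. Theorems 1 and 2 and (A.12) cover everything except the events $\{\sigma_r\ge b_-+t\}$ with $t>8t_*$. We show that these contribute at most $C/r$. This is enough because $\omega_-\ge cr^{-3/2}$.

First let $t\ge2\sqrt r$. We have $\sigma_r\le F:=\|\mathbf X\|_F/\sqrt r$, and (V) gives $\mathbb E(F-\sqrt n)^2\le K/r$. The event implies $F-\sqrt n\ge t/2$, so this range contributes at most $4K/r$.

Now let $8t_*<t<2\sqrt r$, which forces $b_-\le t/6$. Append independent copies of $x_1$ until the number $n'$ of rows first satisfies $b':=\sqrt{n'}-\sqrt r\ge t/4$. Then $b'\le t/2$ and $n'\le4r$. Adding rows cannot decrease $\sigma_r$, so on our event the new least singular value is at least $2b'$. By (A.12), this has probability at most $C\exp(-ct\sqrt r)$. Integration gives $C/r$. ∎

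## Appendix B. Supplement: models satisfying the assumptions

Let $x=(X_1,\dots,X_r)$ have independent centered coordinates, with variance one and fourth moments at most $\kappa$. Then
$$\operatorname{Var}(x^\top Bx)=\sum_iB_{ii}^2(\mathbb EX_i^4-1)+2\sum_{i\ne j}B_{ij}^2,$$
which gives (V) with $K=\max(2,\kappa-1)$.

For (S), write
$$|\Pi x|^2=\sum_i\Pi_{ii}X_i^2+W,\qquad W=2\sum_jX_j\sum_{i<j}\Pi_{ij}X_i.$$
By (A.13), the diagonal sum is below $3m/4$ with probability at most $\exp(-m/(32\kappa))$. Martingale differences satisfy $\|\sum_j d_j\|_{L^4}^2\le C\sum_j\|d_j\|_{L^4}^2$, by the inequalities of Burkholder and Minkowski. Applying this twice gives $\mathbb EW^4\le C\kappa^2m^2$. Hence $\mathbb P\{|W|\ge m/4\}\le C\kappa^2/m^2$, and (S) follows.

Condition (HW) is the Hanson–Wright inequality. It holds for independent sub-Gaussian coordinates [17], and for centered isotropic vectors with the convex concentration property [1].

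**Remark.** Condition (S) is used only to obtain (A.10). If $n-r\ge(\log r)^3$, then (A.10) already follows from Lemma 6, because $\sum_{m\le r}1/m\le2J^{1/3}$. In that range the lower edge results need only (V). For example, four-wise independence of the entries within each row is enough.
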